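\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{axiom}{Axiom}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\sm}{\setminus}
\newcommand{\ax}[1]{\ensuremath{P#1\frac12}}
\newcommand{\EE}{\mathcal{E}}

\begin{document}
\parskip=.075in

\title[Lexicographic Expected Utility: A Short Proof]{A Short Proof of the Generalized Subjective Lexicographic Expected Utility Representation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, self-contained proof of the lexicographic expected utility theorem of Cruz Sanchez, in its original setting of finite-range acts on a $\sigma$-algebra and event-indexed Savage axioms. Its core is Savage's theorem for finite-range acts, which we prove without lotteries, mixture spaces or separation theorems. Permuting outcomes among equally likely events yields a cancellation law, and a single additive index then supplies both probability and utility. We also make precise the sense in which the representation is unique.
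\end{abstract}

\maketitle

\section{Introduction}

A player who finds herself off the equilibrium path must act on an event she had dismissed as negligible, and so must an investor after a crash. Lexicographic expected utility describes such agents by several expected utility criteria, with those attached to unlikely events breaking the ties left by the others. Cruz Sanchez \cite{CS} axiomatizes a version with infinitely many levels, each with its own attitude toward risk. The primitives are a preference $\succsim$ over finite-range acts and, for every event $A$, a preference $\succsim_A$ that applies once $A$ is known. The axioms single out a family $\EE$ of events. The main result, \cite[Theorem 3]{CS}, attaches a utility $u_E$ and a probability $P_E$ to every $E\in\EE$, so that $f\succsim g$ exactly when every inequality
\[
\int u_E(g)\,dP_E>\int u_E(f)\,dP_E
\]
is overruled by the opposite strict inequality at a larger event of $\EE$.

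The lexicographic rule is itself one of the axioms. The whole difficulty is therefore to show that each $\succsim_E$ is an expected utility preference, and this amounts to Savage's theorem for finite-range acts. Quoting that theorem would only move the work elsewhere. We give a simpler proof of it, which invokes no outside theorem.

The idea is the following. Given acts $f_1,\dots,f_n$ and $g_1,\dots,g_n$, cut the state space into \emph{rows} on which all of them are constant, and cut each row into $n$ equally likely cells. Permuting outcomes within a row is a matter of indifference, so every \emph{column} of this table ranks the given acts as the whole space does. By playing $f_j$ against $g_j$ on the $j$th column, we merge $n$ comparisons into one. Comparisons can thus be added before any probability has been constructed. One supremum turns them into numbers. The resulting index is the probability when evaluated at bets and the utility when evaluated at constant acts.

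Theorem \ref{informed} is the expected utility representation of the indexed preferences, and Theorem \ref{main} is the main result of \cite{CS}. As in that paper's proof, $(u_E,P_E)$ is unique as a representation of $\succsim_E$. One may ask whether the lexicographic formula alone determines these pairs. An example shows that it does not. Theorem \ref{unique} shows that it does among families in which nested events fit together in a natural way.

\subsection{Related Literature}

The classical proof of Savage \cite{Sav}, presented in detail by Fishburn \cite[Chapter 14]{Fish}, has five stages. It constructs a probability, shows that acts with equal distributions are indifferent, proves independence for the induced ranking of lotteries, proves continuity for that ranking, and applies the von Neumann--Morgenstern theorem. Cruz Sanchez \cite{CS} follows this route, citing the first and last stages, and also builds a hierarchy of relatively null events. The most accessible treatment we know is that of Abdellaoui and Wakker \cite{AW}. It covers more general domains than ours, but still obtains the probability first and the utility afterwards, through lotteries and mixtures. Stanca \cite{Sta} bases a simplified approach on abstract integral representation theorems. Of the five stages we keep only part of the first, chiefly the division of an event into equally likely halves. Lotteries never appear, and there is one numerical construction instead of two.

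Several of our ingredients are borrowed. Lemmas \ref{likelihood} and \ref{halving} are classical facts on qualitative probability \cite[Chapter 3]{Sav}. Our proofs of them, and of the uniqueness and convex range of the probability, are variants of those in \cite{Sav,Fish}. Savage already exchanges outcomes between equally likely events and applies the sure-thing principle to uniform partitions \cite[Section 5.2]{Sav}. Chew and Sagi \cite{ChS} make exchangeability the basic notion. Cancellation laws go back to Kraft, Pratt and Seidenberg \cite{KPS} and Scott \cite{Sco}. The one we derive is the statewise cancellation that Blume, Easley and Halpern \cite[Definition 6]{BEH} use as an axiom. The supremum in Lemma \ref{index} is H\"older's \cite{Hol}. Additive representations that precede the separation of probability from utility appear in Wakker and Zank \cite{WZ} and in Hill \cite{Hill}, who also evaluates an act through its graph. What we believe to be new is the direct, non-numerical derivation of cancellation from Savage's postulates (Lemma \ref{cancel}), and the short proof that it makes possible.

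Section \ref{setting} recalls the axioms, Section \ref{results} contains the results, and Section \ref{conclusion} concludes. Appendix \ref{proofs} proves Theorem \ref{informed}. Appendix \ref{example} contains the example, on which no proof depends.

\section{Setting and Axioms}\label{setting}

Let $S$ be a set of states, $\Sigma$ a $\sigma$-algebra of events on $S$, and $O$ a set of outcomes. An \emph{act} is a map $S\to O$ with finite range and level sets in $\Sigma$. Outcomes are identified with constant acts. The act $fBg$ equals $f$ on $B$ and $g$ elsewhere. We are given weak orders (complete and transitive relations) $\succsim$ and $\succsim_A$, $A\in\Sigma$, on the acts.

Partitions are finite and measurable, and may have empty cells. Probabilities are finitely additive. A probability $P$ is \emph{convex-valued} if, for every event $B$ and $t\in[0,1]$, some event $C\subseteq B$ has $P(C)=tP(B)$.

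\begin{definition}
An event $B\subseteq A$ is \emph{null at $A$} if $\succsim_{A\sm B}$ coincides with $\succsim_A$.
\end{definition}

We keep the names of the axioms in \cite{CS}. Below, $A,B,C$ range over events, $f,g,h$ over acts, and $z,w,z',w'$ over outcomes.

\begin{axiom}[\ax1]
$f\succsim_A g$ if and only if $fAh\succsim_A gAh$.
\end{axiom}

\begin{axiom}[\ax2]
If $B\subseteq A$, $f\succsim_B g$ and $f\succsim_{A\sm B}g$, then $f\succsim_A g$. If in addition $f\succ_B g$ and $B$ is not null at $A$, then $f\succ_A g$.
\end{axiom}

\begin{axiom}[\ax3]
For $A\neq\emptyset$, $z\succsim_A w$ if and only if $z\succsim_S w$.
\end{axiom}

\begin{axiom}[\ax4]
If $B,C\subseteq A$, $z\succ_S w$ and $z'\succ_S w'$, then $zBw\succsim_A zCw$ implies $z'Bw'\succsim_A z'Cw'$.
\end{axiom}

\begin{axiom}[\ax5]
There are outcomes $x,y$ with $x\succ_S y$.
\end{axiom}

We fix such $x$ and $y$ throughout. The next two axioms concern one and the same family $\EE$ of nonempty events.

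\begin{axiom}[$SE$]
\textup{(a)} An event that is null at every member of $\EE$ containing it is null at every event containing it. \textup{(b)} If $E\in\EE$ and $E\subseteq A$, then $E$ is null at $A$ or $\succsim_A$ coincides with $\succsim_E$.
\end{axiom}

\begin{axiom}[\ax0]
$f\succsim g$ if and only if, for every $E\in\EE$ with $g\succ_E f$, there is $E'\in\EE$ with $E'\supseteq E$ and $f\succ_{E'}g$.
\end{axiom}

\begin{axiom}[\ax6]
If $A\ne\emptyset$ and $f\succ_A g$, then for every outcome $z$ there is a partition of $A$ all of whose cells $Q$ satisfy $f\succ_A zQg$ and $zQf\succ_A g$.
\end{axiom}

\begin{remark}
In \cite{CS} the first clause of \ax2 is printed as an equivalence, and \ax4 is printed with weak preferences between the prizes. Both appear to be misprints. For instance, that form of \ax4, with $z=w$, $B=\emptyset$ and $C=A=S$, contradicts \ax5. Our versions follow from the printed ones, so we assume nothing more than \cite{CS} does. Appendix \ref{example} shows that the axioms as stated here are consistent.
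\end{remark}

\section{Results}\label{results}

A pair $(u,P)$, made of a function $u:O\to\mathbb R$ and a probability on $\Sigma$, \emph{represents} a preference if that preference ranks acts according to $\int u(f)\,dP$. The first result is proved in Appendix \ref{proofs}.

\begin{theorem}\label{informed}
Assume \ax1--\ax6. For every nonempty event $A$, the preference $\succsim_A$ is represented by a pair $(u_A,P_A)$ in which $P_A$ is convex-valued and $P_A(A)=1$. Any pair representing $\succsim_A$ consists of a positive affine transformation of $u_A$ and the same probability $P_A$.
\end{theorem}

Write $U_A(f)=\int u_A(f)\,dP_A$. Comparing $xBy$ with $y$ by means of \ax3 and Lemma \ref{restrict} in Appendix \ref{proofs}, we see that $B\subseteq A$ is null at $A$ if and only if $P_A(B)=0$.

\begin{theorem}[Representation Result]\label{main}
Assume \ax0--\ax6 and $SE$. There are functions $u_E:O\to\mathbb R$ and convex-valued probabilities $P_E$ on $\Sigma$, $E\in\EE$, such that $(u_E,P_E)$ represents $\succsim_E$ and, for all acts $f$ and $g$,
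\begin{equation}\label{lex}
f\succsim g\iff
\begin{array}{l}
\text{for every $E\in\EE$ with $U_E(g)>U_E(f)$ there is}\\
\text{$E'\in\EE$ with $E'\supseteq E$ and $U_{E'}(f)>U_{E'}(g)$.}
\end{array}
\end{equation}
These requirements determine each $P_E$, and each $u_E$ up to a positive affine transformation. All the $u_E$ order $O$ in the same way. Moreover, every nonempty event $A$ lies in some $E\in\EE$ such that $P_E(A)>0$ and $(u_E,P_E(\,\cdot\mid A))$ represents $\succsim_A$.
\end{theorem}

\begin{proof}
Theorem \ref{informed} gives the pairs and their uniqueness. Substituting them into \ax0 gives \eqref{lex}, and \ax3 gives the common order on $O$. A nonempty $A$ is not null at itself, so by $SE$(a) it is not null at some $E\in\EE$ containing it. Then $P_E(A)>0$. By Lemma \ref{restrict}, $f\succsim_A g$ if and only if $U_E(fAy)\ge U_E(gAy)$, which is the last assertion.
\end{proof}

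The remaining result is a supplement. It concerns uniqueness when only \eqref{lex} is required, without reference to the indexed preferences. Call a family $(u_E,P_E)_{E\in\EE}$ \emph{layered} if
\begin{itemize}
\item each $u_E$ is nonconstant, each $P_E$ is convex-valued, and $P_E(E)=1$;
\item whenever $E\subseteq E'$, either $P_{E'}(E)=0$ or the two pairs rank acts identically.
\end{itemize}
The family in Theorem \ref{main} is layered by $SE$(b). Appendix \ref{example} shows that some restriction of this kind is needed.

\begin{theorem}\label{unique}
Assume \ax0--\ax6 and $SE$. Up to positive affine transformations of the utilities, only one layered family satisfies \eqref{lex}.
\end{theorem}

\begin{proof}
Let $(U_E)$ and $(V_E)$ be the expected utility functionals of two such families, and suppose $V_E(f)>V_E(g)$. Then $V_{E'}(fEy)\ge V_{E'}(gEy)$ for all $E'\supseteq E$ in $\EE$, strictly for $E'=E$. Hence $fEy\succ gEy$ by \eqref{lex}. The same reasoning applies to $U_E$, so
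\[
V_E(f)>V_E(g)\implies U_E(f)\ge U_E(g).
\]
Given an outcome $z$, partition $S$ into cells $Q_1,\dots,Q_n$ so small that $V_E(f)>V_E(zQ_ig)$ and $V_E(zQ_if)>V_E(g)$ for all $i$. Applying the implication to these inequalities and summing gives
\[
nU_E(f)\ge U_E(z)+(n-1)U_E(g),\quad U_E(z)+(n-1)U_E(f)\ge nU_E(g).
\]
If $U_E(f)=U_E(g)$, then $U_E(z)=U_E(f)$ for every $z$, which is excluded. So $U_E(f)>U_E(g)$. By symmetry $U_E$ and $V_E$ rank acts identically. Now take $(U_E)$ from Theorem \ref{main} and use the uniqueness in Theorem \ref{informed}.
\end{proof}

\section{Conclusion}\label{conclusion}

The representation of \cite{CS} can be proved without a hierarchy of classes of events and without a theory of lotteries. Once events can be halved, Savage's postulates allow comparisons of finite-range acts to be added, and expected utility is the numerical form of this addition. Countable unions of events enter the proof of Theorem \ref{informed} twice, in halving an event and in showing that the probability is convex-valued. As in \cite{CS}, the lexicographic rule remains an assumption.

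\appendix

\section{Proofs}\label{proofs}

We assume \ax1--\ax6 throughout.

\begin{lemma}\label{restrict}
Let $B\subseteq A$. If $B$ is null at $A$, then $fBh\sim_A gBh$ for all acts $f,g,h$. Otherwise, $fBh\succsim_A gBh$ if and only if $f\succsim_B g$.
\end{lemma}

\begin{proof}
By \ax1, acts that coincide on an event $C$ are indifferent under $\succsim_C$. Thus $fBh\sim_{A\sm B}gBh$, which settles the null case. In the other case, \ax2 carries both weak and strict preference between $fBh$ and $gBh$ from $\succsim_B$ to $\succsim_A$.
\end{proof}

Fix a nonempty event $A$. From now on events are subevents of $A$, and acts are regarded as functions on $A$. The unindexed preference plays no role in this appendix, so we drop the subscript from $\succsim_A$.

Say that $f\succsim g$ \emph{on $B$} if $fBh\succsim gBh$. By Lemma \ref{restrict} the choice of $h$ is immaterial. Changing an act one cell at a time gives the \emph{sure-thing principle}: if $f\succsim g$ on each cell of a partition of $A$, then $f\succsim g$, and strictly so if the preference is strict on some cell. Together with Lemma \ref{restrict} and \ax3, this gives \emph{dominance}: if $f(s)\succsim g(s)$ for every state $s$, then $f\succsim g$.

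\subsection{Equally Likely Events}

Write $B\ge C$ if $xBy\succsim xCy$. This is a weak order on events with $A>\emptyset$, and by dominance it respects inclusion. Events equivalent under it are \emph{equally likely}. An event $B>\emptyset$ is \emph{positive}. By \ax4 when $z\succ w$, and by dominance when $z\sim w$,
\begin{equation}\label{bets}
B\ge C\ \text{ and }\ z\succsim w\implies zBw\succsim zCw.
\end{equation}

\begin{lemma}\label{likelihood}
\textup{(a)} $B\ge C$ if and only if $B\sm C\ge C\sm B$. Hence adjoining an event disjoint from both sides preserves a comparison, and taking complements in an event containing both sides reverses it.

\textup{(b)} If $B_1,\dots,B_n$ are disjoint, $C_1,\dots,C_n$ are disjoint, and $B_i>C_i$ for all $i$, then $\bigcup_i B_i>\bigcup_i C_i$.

\textup{(c)} If $B>C$, then every event has a partition whose cells $Q$ satisfy $B\sm Q>C$ and $B>C\cup Q$.
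\end{lemma}

\begin{proof}
(a) Both bets pay $x$ on $B\cap C$. Replacing this common payment by $y$ does not affect their ranking.

(b) It suffices to treat $n=2$. By (a),
\[
B_1\cup(B_2\sm C_1)>C_1\cup B_2>C_2\cup(C_1\sm B_2).
\]
Adjoin $B_2\cap C_1$ to the two outer events.

(c) Apply \ax6 to $xBy\succ xCy$, once with $z=y$ and once with $z=x$. Take a common refinement of the two partitions and intersect it with the given event.
\end{proof}

By (a), every partition of a positive event has a positive cell. So (c), with $C=\emptyset$, shows that a positive event $D$ splits into two positive events, and that every event has a partition into cells less likely than $D$.

\begin{lemma}[halving]\label{halving}
For every $k\ge1$, every event $R$ has a partition into $2^k$ equally likely cells.
\end{lemma}

\begin{proof}
By Lemma \ref{likelihood}(b), halves of equally likely events are equally likely. So it suffices to treat $k=1$.

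For each $n\ge 1$, split $A$ into $n$ positive events and let $D_n$ be a least likely one. For any positive $D$ we have $D_n<D$ when $n$ is large. Indeed, partition $A$ into $m$ cells less likely than $D$. If $n\ge m$ and $D_n\ge D$, Lemma \ref{likelihood}(b) makes the union of $m$ of the $n$ events more likely than $A$, which is impossible.

Call $L\subseteq R$ \emph{light} if $L\le R\sm L$ and \emph{heavy} if $L\ge R\sm L$. Starting from $L_0=\emptyset$ and $H_0=R$, we construct light events $L_n$ and heavy events $H_n$ with
\[
L_{n-1}\subseteq L_n\subseteq H_n\subseteq H_{n-1},\qquad H_n\sm L_n<D_n.
\]
Partition $H_{n-1}\sm L_{n-1}$ into cells less likely than $D_n$, and add them to $L_{n-1}$ one at a time. Stop at the first addition that produces a heavy event. That event is $H_n$, and its predecessor is $L_n$.

Put $B=\bigcup_nL_n$ and $C=R\sm B$, so that $L_n\subseteq B\subseteq H_n$. Suppose $B>C$. Lemma \ref{likelihood}(c) gives a positive $D'\subseteq B$ with $B\sm D'>C$, and then a positive $D\subseteq D'$ with $B\sm D'>C\cup D$. For large $n$ we have $B\sm L_n<D$, and so
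\[
L_n>B\sm D\ge B\sm D'>C\cup D>C\cup(B\sm L_n)=R\sm L_n.
\]
This contradicts the lightness of $L_n$. The case $C>B$ is excluded in the same way, using the light events $R\sm H_n\subseteq C$ in place of $L_n$.
\end{proof}

\subsection{Adding Comparisons}

Let $[f]:A\times O\to\{0,1\}$ be the indicator of the graph of $f$. The finite sums of differences $[f]-[g]$ form a group $G$ under pointwise addition. Let $K\subseteq G$ consist of the finite sums of differences $[f]-[g]$ with $f\succsim g$. It contains $0$ and is closed under addition.

\begin{lemma}[cancellation]\label{cancel}
Let $v=\sum_{j=1}^n([f_j]-[g_j])$.

\textup{(a)} $v\in K$ or $-v\in K$.

\textup{(b)} If $f_j\succsim g_j$ for all $j$, strictly for some $j$, then $v\ne0$.
\end{lemma}

\begin{proof}
Adding terms $[y]-[y]$, we may assume that $n$ is a power of $2$. Partition $A$ into nonempty \emph{rows} $R_i$ on which all the $f_j$ and $g_j$ are constant. Split each row into equally likely cells $R_{i1},\dots,R_{in}$, and call $T_j=\bigcup_iR_{ij}$ the $j$th \emph{column}.

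If an act is given by assigning an outcome to each cell, then \emph{permuting these outcomes within rows yields an indifferent act}. It suffices to exchange the outcomes $z\succsim w$ of two cells $B,C$ in one row. By \eqref{bets}, $zBw\sim zCw$. These two bets coincide outside $B\cup C$, so they are indifferent on $B\cup C$. There they are just the act before and after the exchange.

(a) For $0\le k<n$, let $f^k$ equal $f_{j+k}$ on $T_j$ for every $j$, with indices taken modulo $n$. Define $g^k$ likewise. Then $v=\sum_k([f^k]-[g^k])$, while $f^k\sim f^0$ and $g^k\sim g^0$ by permutation within rows. So $v\in K$ if $f^0\succsim g^0$, and $-v\in K$ otherwise.

(b) For fixed $j$, the acts $f_jT_1g_j,\dots,f_jT_ng_j$ differ by permutations within rows, so they all compare with $g_j$ in the same way. That is, all columns rank $f_j$ and $g_j$ alike. By the sure-thing principle they rank them as $A$ does. In particular $f_j\succsim g_j$ on $T_j$ for all $j$, strictly for some $j$, and therefore $f^0\succ g^0$. But $v=0$ would mean that on each row the outcomes of $g_1,\dots,g_n$ are a permutation of those of $f_1,\dots,f_n$. This would give $f^0\sim g^0$.
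\end{proof}

\begin{lemma}[additive index]\label{index}
There is an additive map $\Lambda:G\to\mathbb R$ such that $U(f)=\Lambda([f]-[y])$ represents $\succsim$ and $U(x)=1$.
\end{lemma}

\begin{proof}
For a partition $Q_1,\dots,Q_n$ of $A$ we have $\sum_i[zQ_if]=[z]+(n-1)[f]$. Summing the comparisons in \ax6 therefore shows that, if $f\succ g$ and $z\in O$, then for some $n$
\begin{equation}\label{arch}
n([f]-[g])+[g]-[z]\in K,\qquad n([f]-[g])+[z]-[f]\in K.
\end{equation}

Put $e=[x]-[y]$. By \eqref{arch} with $(f,g)=(x,y)$, the set $K+\mathbb Ze$ contains $[y]-[w]$ and $[z]-[x]$, hence $[z]-[w]$, for all outcomes $z,w$. Given any acts $f,g$, let $z$ be a worst outcome of $f$ and $w$ a best outcome of $g$. By dominance,
\[
[f]-[g]=([f]-[z])+([z]-[w])+([w]-[g])\in K+\mathbb Ze.
\]
So $G=K+\mathbb Ze$, and for $v\in G$ the supremum
\[
\Lambda(v)=\sup\{m/n:\ m,n\in\mathbb Z,\ n\ge1,\ nv-me\in K\}
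\]
is taken over a nonempty set.

If $nv-me$ and $n'v'-m'e$ lie in $K$, so does $nn'(v+v')-(mn'+m'n)e$. Hence $\Lambda(v+v')\ge\Lambda(v)+\Lambda(v')$. By Lemma \ref{cancel}(b), $-me\notin K$ for $m\ge1$, so $\Lambda(0)=0$. It follows that $\Lambda(v)+\Lambda(-v)\le0$ and that $\Lambda$ is finite. If $m/n>\Lambda(v)$, then $me-nv\in K$ by Lemma \ref{cancel}(a), so $\Lambda(-v)\ge-m/n$. Thus $\Lambda(-v)=-\Lambda(v)$. Being odd and superadditive, $\Lambda$ is additive.

The definition gives $\Lambda\ge0$ on $K$, $\Lambda(e)\ge1$ and $\Lambda(-e)\ge-1$. Hence $U(x)=1$, $U(y)=0$, and $f\succsim g$ implies $U(f)\ge U(g)$. Finally, suppose that $f\succ g$ but $U(f)=U(g)$. Applying $\Lambda$ to \eqref{arch} gives $U(g)\ge U(z)\ge U(f)$ for every outcome $z$, contradicting $U(x)\ne U(y)$.
\end{proof}

\subsection{SEU Representation}

\begin{proof}[Proof of Theorem \ref{informed}]
Put $u(z)=U(z)$, $\mu_z(B)=U(zBy)$ and $P=\mu_x$. Since $\Lambda$ is additive, each $\mu_z$ is finitely additive and
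\[
U(f)=\sum_{z\in f(A)}\mu_z(f^{-1}(z)).
\]
In particular $P$ is a probability on $A$ that represents $\ge$.

\emph{Factorization.} Let $\mu$ be a finitely additive real set function such that $B\ge C$ implies $\mu(B)\ge\mu(C)$. We claim that $\mu=\mu(A)P$. Partition $A$ into $n=2^k$ equally likely cells, and let $C_j$ be the union of the first $j$ of them. Any event $B$ satisfies $C_j\le B\le C_{j+1}$ for some $0\le j<n$. Then both $\mu(B)$ and $\mu(A)P(B)$ lie between $j\mu(A)/n$ and $(j+1)\mu(A)/n$. Letting $k\to\infty$ proves the claim.

By \eqref{bets}, the claim applies to $\mu_z$ when $z\succsim y$. It applies to $-\mu_z$ when $y\succ z$, because $zBy=y(A\sm B)z$ and complementation reverses $\ge$. In both cases $\mu_z=u(z)P$. Hence $U(f)=\int u(f)\,dP$. Set $u_A=u$, and $P_A(B)=P(A\cap B)$ for all $B\in\Sigma$.

\emph{Convex-valuedness.} Given $B$, repeated halving gives disjoint events $B_k\subseteq B$ with $P(B_k)=2^{-k}P(B)$ for $k\ge1$. Write $t\in[0,1]$ as $\sum_{k\in J}2^{-k}$, and put $C=\bigcup_{k\in J}B_k$. Finite additivity and monotonicity give $P(C)\ge tP(B)$ and $P(B\sm C)\ge(1-t)P(B)$. So both are equalities.

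\emph{Uniqueness.} Let $(u',P')$ also represent $\succsim_A$, and rescale $u'$ so that $u'(x)=1$ and $u'(y)=0$. The acts $xAy$ and $x$ on $S$ are indifferent under $\succsim_A$, so $P'(A)=1$. Since $P'$ represents $\ge$, the claim gives $P'=P_A$. Given an outcome $z$, list $x,y,z$ as $a\succsim b\succsim c$, so that $a\succ c$. Choose $B$ with
\[
u(b)=P(B)u(a)+(1-P(B))u(c).
\]
Then $b\sim aBc$, so $u'$ satisfies the same equation. Thus $u'$ is an affine function of $u$ on $\{x,y,z\}$. The two agree at $x$ and $y$, so $u'(z)=u(z)$.
\end{proof}

\section{An Example}\label{example}

We construct a model of all the axioms in which \eqref{lex} alone does not determine the probabilities, even if $P_E(E)=1$ is required. It uses R\'enyi's device of conditioning along an ordered family of measures \cite{Ren}.

Let $S=\{0,1\}^I$ with $I$ uncountable, let $\Sigma$ be the product $\sigma$-algebra, and let $O=\{0,1\}$ with $u(z)=z$. Well-order the atomless countably additive probabilities on $\Sigma$ as $(\nu_\xi)$. Begin with $\nu_0$ and $\nu_1$, where $\nu_i$ sets a distinguished coordinate to $i$ and tosses fair coins for the others. A nonempty event $A$ depends on countably many coordinates, so fixing these and tossing coins for the rest gives some $\nu_\xi$ with $\nu_\xi(A)>0$. Call the least such $\xi$ the \emph{level} of $A$, and put $P_A=\nu_\xi(\,\cdot\mid A)$.

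Let $(u,P_A)$ define $\succsim_A$, and let $\succsim_\emptyset$ be total indifference. If $B\subseteq A$ and $P_A(B)>0$, then $P_B=P_A(\,\cdot\mid B)$. It follows that $B$ is null at $A$ exactly when $P_A(B)=0$, and that \ax1--\ax5 hold. Atomlessness gives \ax6.

The events of a given level $\xi$ are closed under countable unions, so $\nu_\xi$ attains a maximum on them if there are any. Let $\EE$ consist of all maximizers at all levels. Suppose $E\in\EE$ and the level of $B$ is not earlier than that of $E$. Then $E\cup B$ belongs to $\EE$, has the level of $E$, and satisfies $P_{E\cup B}=P_E$. This has three consequences.
\begin{itemize}
\item $SE$ holds. A nonempty $B$ is not null at $E\cup B$ when $E\in\EE$ has the level of $B$. If $E\in\EE$ and $E\subseteq A$, then either $A$ has an earlier level and $P_A(E)=0$, or $P_A=P_E$.
\item Members of $\EE$ of the same level carry the same probability.
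\item Every member of $\EE$ lies in a member of each earlier level that occurs.
\end{itemize}
The right side of \eqref{lex} therefore says that the first level at which $f$ and $g$ have different expectations, if there is one, favors $f$. This defines a weak order $\succsim$ satisfying \ax0.

Levels $0$ and $1$ carry $\nu_0$ and $\nu_1$. Let $N$ be the event that a fixed countably infinite set of coordinates all vanish. Then $E_0=S\sm N$ is a member of $\EE$ of level $0$, with $E_0\neq S$ and $\nu_1(E_0)=1$. Replace $P_{E_0}=\nu_0$ by $\nu_1$, and leave everything else unchanged.

If $f$ and $g$ have different $\nu_0$-expectations, the event $S\in\EE$ still decides between them in \eqref{lex}. If their $\nu_0$-expectations agree but their $\nu_1$-expectations do not, level $1$ still decides, and $E_0$ sides with it. If both expectations agree, no comparison has changed. So the modified family also satisfies \eqref{lex}.

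\end{document}
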